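# Minimal time problems with no optimal trajectory, and the critical smoothness in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the perturbed minimal time problem for the system $\|\dot x\|\le c(x)$. On every infinite-dimensional Hilbert space and for every $\alpha<1$, we construct a speed $c$, arbitrarily close to $1$ in $C^{1,\alpha}$, for which no two distinct points are joined by a time-optimal trajectory. The same is done on $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, in every Hölder class of order less than $p$. In $\ell_p$ this is sharp, and an Osgood-type integral separates two opposite cases. If it diverges, the problem is solvable at a residual set of initial states, for every speed in the class that is bounded away from zero and every proper lower semicontinuous perturbation that is bounded below. If it converges, some speed in the class has no nontrivial optimal trajectory at all.

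**Keywords** Perturbed minimal time function · Generic existence · Fréchet subdifferential · Hopf–Rinow theorem · Osgood condition

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces and let $U\subset Y$ be nonempty, bounded, closed and convex. Throughout, $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below. Consider the control system
$$\dot x=g(x,u):=b(x)+A(x)u,\qquad u\in U,\tag{1.1}$$
where $b(x)\in X$ and $A(x):Y\to X$ is bounded and linear. A *trajectory* of duration $\tau\ge0$ is a Lipschitz curve $\gamma:[0,\tau]\to X$ that solves (1.1) for a strongly measurable control. Write $T(x,z)$ for the infimum of the durations of trajectories from $x$ to $z$, and put
$$T^f(x):=\inf_{z\in X}\{T(x,z)+f(z)\}.\tag{1.2}$$
The perturbed minimal time problem at $x$ asks for a trajectory from $x$ whose cost $J(\gamma):=\tau+f(\gamma(\tau))$ equals $T^f(x)$.

For the constant dynamics $\dot x\in U$, trajectories may be replaced by segments, and the problem is to attain the infimum in (1.2). In this case Zhang, He and Jiang [23], following [14], described the Fréchet and proximal subdifferentials of $T^f$ on the set
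$$S_0:=\{x\in X: T^f(x)=f(x)\},$$
where it is optimal not to move. Outside $S_0$, the first question is whether a solution exists. When $U$ is the unit ball of a uniformly convex space, Baranger [4] showed that one exists for a residual set of $x$, extending a theorem of Stechkin [21]. See [7,16] for reflexive Kadec spaces, [13] for other constant dynamics, and [5] for applications to control.

For dynamics that depend on the state, the basic result is due to Ekeland [10]. On a connected complete smooth Riemannian Hilbert manifold, a given point is joined to a residual set of points by minimal geodesics. Exceptional pairs do occur [2,11]. Azagra and Ferrera [3] treated closed targets, and Maier [17] recently removed the exceptional pairs by smooth conformal changes of the metric. On the negative side, an example of Nazarov (see [19]) gives a conformal metric on the unit ball of $c_0$ without shortest paths. It relies on the flatness of the supremum norm, and we know of no earlier example on a reflexive space.

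We ask whether Baranger's theorem survives a variable speed, that is, the dynamics
$$\dot x\in c(x)B,\qquad \inf c>0,\tag{1.3}$$
where $B$ is the closed unit ball. In $\ell_p$, $1<p<\infty$, we give a complete answer for the smoothness classes $C^{m,\omega}$ of Section 2, where $m$ is the largest integer less than $p$. It depends on the condition
$$\int_0^1\frac{dt}{(t^m\omega(t))^{1/p}}=\infty.\tag{O}$$

- If (O) fails, there are speeds arbitrarily close to $1$ for which no two distinct points are joined by a time-optimal trajectory. The problem then has no solution outside $S_0$, whatever $f$ is (Theorem 3.1). This part also holds in $L_p[0,1]$ and, with $p=2$, in every infinite-dimensional Hilbert space.
- If (O) holds, the problem is solvable at a residual set of points. This follows from a result for (1.1) that needs no controllability (Theorem 4.1).

Thus the critical order of smoothness in $\ell_p$ is $p$ (Theorem 5.1). In particular, Ekeland's theorem can fail at every pair of distinct points for a complete $C^{1,\alpha}$ metric on a Hilbert space. Also, no fixed finite order of smoothness suffices in all uniformly convex spaces.

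Several ideas come from earlier work. The merging of geodesics of nonsmooth metrics goes back to Hartman and Wintner [12], and the integral in (O) is familiar from the strong maximum principle [22]. Improving a path by moving it to later coordinates is the mechanism of Grossman's ellipsoid [11]. Shkarin [20] proved a converse of Osgood's theorem for differential equations in Banach spaces that is similar in spirit to Theorem 3.1. The last step of that theorem adapts an idea of Konjagin [15]. Deriving existence from differentiability properties of the value function follows [3,10,16], and measures of noncompactness are a standard tool for differential equations [8].

## 2 Preliminaries

We write $B(x;r)$ for an open ball, $\Im_U(q):=\sup_{u\in U}\langle q,u\rangle$ for the support function, and $\partial^F$ for the Fréchet subdifferential. Thus $\xi\in\partial^FW(x)$ means that $W(x)$ is finite and that, for each $\sigma>0$,
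$$W(y)\ge W(x)+\langle\xi,y-x\rangle-\sigma\|y-x\|\quad\text{for all $y$ near $x$.}$$

Fix $1<p<\infty$. Let $m$ be the largest integer less than $p$, and let $\theta:=p-m\in(0,1]$. A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that $\omega(t)/t^\theta$ is nonincreasing. For integer $p$, the last requirement holds for every concave $\omega$. Put $\phi(t):=t^m\omega(t)$. Then, for $K\ge1$,
$$\phi(t/2)\le\phi(t)/2,\qquad \phi(Kt)\le K^p\phi(t),\qquad \omega(1)\min\{1,t\}\le\omega(t).\tag{2.1}$$

A map $F$ belongs to $C^{m,\omega}$ if it is $m$ times Fréchet differentiable and
$$\|F\|_{m,\omega}:=\sum_{j=0}^m\sup_x\|D^jF(x)\|+\sup_{x\ne y}\frac{\|D^mF(x)-D^mF(y)\|}{\omega(\|x-y\|)}<\infty.$$
By (2.1), the scalar functions of this class are stable under products and under composition with smooth functions.

*Remark 2.1* For $\omega(t)=t^{s-m}$ with $m<s\le p$, we obtain the Hölder class of order $s$, and (O) holds only for $s=p$. If $\omega(t)=t^\theta\log^\beta(1/t)$ near $0$, with $\beta\ge0$, then (O) holds exactly when $\beta\le p$.

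The Hausdorff measure of noncompactness $\chi(M)$ of a bounded set $M$ is the infimum of the $r$ such that finitely many balls of radius $r$ cover $M$. It is monotone, subadditive and positively homogeneous. It is unchanged by taking the closed convex hull or the union with a compact set. In $\ell_p$ we have $\chi(M)=\lim_k\sup_{x\in M}\|Q_kx\|$, where $Q_k$ replaces the first $k$ coordinates by zero.

We use three known results.

**Proposition 2.1**

1. [6] *A proper lower semicontinuous function on a reflexive space has a Fréchet subgradient at a dense set of points of its domain.*
2. [1,18] *If $1\le j<p-1$, every bounded $j$-linear map $\ell_p\times\dots\times\ell_p\to\ell_p^*$ is compact.*
3. [9, Chapter V] *On $L_p(\mu)$, the function $\|\cdot\|^p$ is $m$ times Fréchet differentiable, and its $m$th derivative is $\theta$-Hölder.*

We extend each trajectory by a constant beyond its duration.

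**Proposition 2.2** *Let $X,Y$ be reflexive and let $b,A$ be bounded and Lipschitz. Suppose that trajectories $\gamma_n$ have bounded durations $\tau_n$ and lie in one compact set. Then, along a subsequence, $\tau_n\to\tau$ and $\gamma_n$ converges uniformly to a trajectory $\gamma$ of duration $\tau$, with $J(\gamma)\le\liminf J(\gamma_n)$.*

*Proof* The curves are equi-Lipschitz, so the Arzelà–Ascoli theorem applies. Extend the controls by a fixed point of $U$ to a common interval. A subsequence converges weakly in $L^2$ to a control with values in $U$. Since $g$ is affine in $u$, we can pass to the limit in the integral form of (1.1). The inequality for $J$ follows from the lower semicontinuity of $f$. □

## 3 A minimal time problem without optimal trajectories

In this section $X=\ell_p(Z)$, where $Z$ is a nonzero space $L_p(\mu)$. Up to isometry this includes $\ell_p$, $L_p[0,1]$ and, for $p=2$, all infinite-dimensional Hilbert spaces. Note that $X$ is itself an $L_p$ space.

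**Theorem 3.1** *Let $\omega$ be a modulus for which (O) fails. There are functions $c$, with $\|c-1\|_{m,\omega}$ arbitrarily small, such that the following assertions hold for the dynamics (1.3).*

1. *If $x\ne z$, no trajectory from $x$ to $z$ has duration $T(x,z)$.*
2. *For every $f$, the perturbed minimal time problem has no solution at any $x\notin S_0$.*
3. *If $X$ is separable, there are a nonempty closed set $S$ and a nonempty open set $O$ such that $\inf_{z\in S}T(x,z)$ is not attained for any $x\in O$.*

The proof uses two potentials. The first forces a minimizer to pass through finitely supported vectors. The second excludes a minimizer between two such vectors. One scalar coordinate will act as a clock that switches them on and off.

Let $Q_k$ replace the first $k$ coordinates of $y\in\ell_p(Z)$ by zero. Fix a unit vector $e\in Z$, and let $e_i\in X$ have $e$ in position $i$ and zeros elsewhere. Put
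$$h(t):=t\,\phi(t)^{-1/p},\qquad \Lambda(r):=\sum_{k\ge0}h(2^{-k}r).$$
The function $h$ is nondecreasing, so $\Lambda(r)\le(\log2)^{-1}\int_0^{2r}\phi^{-1/p}$. As (O) fails,
$$h(r)\le\Lambda(r)\to0\quad\text{as }r\to0.\tag{3.1}$$

Choose a smooth nondecreasing function $\vartheta$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For $0<r\le1$ let
$$\Phi_r(t):=\sum_{k\ge0}\phi(2^{-k}r)\,\vartheta(2^kt/r).$$
This function is nondecreasing and is constant on $[r,\infty)$. By (2.1),
$$2^{-p}\phi(t)\le\Phi_r(t)\le2^{p+1}\phi(t)\qquad(0\le t\le r).\tag{3.2}$$

For $i\ge1$ put $d_i(y):=\|Q_iy-3re_{i+1}\|$, and let $d:=\inf_id_i$. If $j<i$, then looking at coordinate $i+1$ gives $d_i+d_j\ge3r$. Hence the *tubes* $\{d_i\le r\}$ are at mutual distance at least $r$, and $d=d_i$ on the $i$th tube. The two potentials are
$$\Psi_r(y):=\Phi_r(d(y)),\qquad \Theta(y):=\sum_{j\ge1}2^{-j}\Phi_1(\|Q_jy\|).$$

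**Lemma 3.1** *We have $\Theta\in C^{m,\omega}$ and $\sup_{0<r\le1}\|\Psi_r\|_{m,\omega}<\infty$.*

*Proof* Let $N_r(z):=\Phi_r(\|z\|)$. By Proposition 2.1(3), $\vartheta(\|\cdot\|)$ has bounded derivatives up to order $m$, and the last one is $\theta$-Hölder. For $z\neq0$, at most two terms of the series for $N_r$ are nonconstant on the ball $\|z'-z\|\le\|z\|/4$, and for those terms $2^{-k}r$ is comparable to $\|z\|$. Therefore, with $C$ independent of $r$,
$$\|D^jN_r(z)\|\le C\phi(\|z\|)\|z\|^{-j}\qquad(0\le j\le m),\tag{3.3}$$
and, for $z'$ in that ball,
$$\|D^mN_r(z')-D^mN_r(z)\|\le C\omega(\|z\|)\Big(\frac{\|z'-z\|}{\|z\|}\Big)^{\theta}\le C\omega(\|z'-z\|).$$
By (3.3), $N_r$ is of class $C^m$ at $0$ too, with vanishing derivatives there. If $\|z'-z\|>\|z\|/4$, then $\|z\|,\|z'\|\le5\|z'-z\|$, and (3.3) again gives the bound $C\omega(\|z'-z\|)$. Since $N_r$ is constant for $\|z\|\ge r$, we obtain $\sup_r\|N_r\|_{m,\omega}<\infty$. This proves the claim for $\Theta$.

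Near any point outside the tubes with index different from $i$, the function $\Psi_r$ equals $N_r(Q_i\,\cdot-3re_{i+1})$. It only remains to compare points $y,y'$ of different tubes. For these, $\|y-y'\|\ge r$, while $\|D^m\Psi_r\|\le C\omega(r)$ everywhere. □

**Lemma 3.2** *For $k\ge1$, let $R_ky:=(y_1,\dots,y_k,0,y_{k+1},y_{k+2},\dots)$. Then $\Psi_r(R_ky)\le\Psi_r(y)$ and $\Theta(R_ky)\ge\Theta(y)$. The second inequality is strict if $Q_ky\ne0$.*

*Proof* We have $d_i(R_ky)=d_i(y)$ for $i<k$ and $d_{i+1}(R_ky)=d_i(y)$ for $i\ge k$. So $d(R_ky)\le d(y)$. Next, $\|Q_jR_ky\|$ equals $\|Q_jy\|$ for $j\le k$ and $\|Q_{j-1}y\|$ for $j>k$. If $Q_ky\neq0$, the nonincreasing sequence $\Phi_1(\|Q_jy\|)$, $j\ge k$, starts at a positive value and tends to $0$. Hence it decreases strictly at some step. □

**Lemma 3.3** *Given $\varepsilon,\tau>0$, the following holds for all small $r$. Let $I$ be a compact interval with $|I|\ge\tau$, and let $y\in W^{1,p}(I,X)$ minimize*
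$$\int_I\big(\|\dot y\|^p+\varepsilon\Psi_r(y)\big)\,dt$$
*among curves with the same end points. Then $y(t)$ is finitely supported for some $t\in I$.*

*Proof* A restriction of a minimizer is a minimizer, so we may take $|I|=\tau$. Suppose that $d(y(t))>0$ for all $t$. We show that $\tau\le C\Lambda(r)$, where $C$ depends only on $p$ and $\varepsilon$. By (3.1), this is impossible for small $r$. Write $h:=h(r)$ and assume $2h<\tau$. Note that $r^ph^{1-p}=h\phi(r)$.

*Step 1. The set $E:=\{t:d(y(t))\ge r/2\}$ has measure at most $Ch$.* Let $w(t):=\min\{1,\operatorname{dist}(t,\partial I)/h\}$, and compare $y$ with
$$y^i:=(y-Q_iy)+(1-w)Q_iy+3rw\,e_{i+1}.$$
Since $Q_iy\to0$ in $W^{1,p}$ and $\|\cdot\|^p$ is additive over coordinates,
$$\limsup_i\int_I\|\dot y^i\|^p\le\int_I\|\dot y\|^p+2(3r)^ph^{1-p}.$$
Also $\Psi_r(y^i)=0$ where $w=1$, and $\Psi_r\le C\phi(r)$ everywhere. Minimality gives $\int_I\Psi_r(y)\le Ch\phi(r)$, and (3.2) gives $|E|\le Ch$.

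*Step 2. The closure $G$ of any component of $\{t:d(y(t))<r\}$ has length at most $C\Lambda(r)$.* On $G$ the curve stays in one tube, say the $i$th. Put $z:=Q_iy-3re_{i+1}$, so that $0<\|z\|=d(y)\le r$ on $G$.

Let $[t_1,t_2]\subset G$ with $\|z(t_1)\|,\|z(t_2)\|\le\varrho\le r$, and let $0<\lambda\le\min\{h(\varrho),(t_2-t_1)/2\}$. Keep the first $i$ coordinates of $y$. Replace $z$ by the curve that goes linearly to $0$ in time $\lambda$, rests there, and goes linearly to $z(t_2)$ in time $\lambda$. Since $\lambda^p\phi(\varrho)\le\varrho^p$, minimality gives
$$\int_{t_1}^{t_2}\big(\|\dot z\|^p+\varepsilon\Phi_r(\|z\|)\big)\le2\varrho^p\lambda^{1-p}+C\lambda\phi(\varrho)\le C\varrho^p\lambda^{1-p}.\tag{3.4}$$

Take $\varrho=2^{-k}r$ and $G_k:=\{t\in G:\varrho/2<\|z(t)\|\le\varrho\}$. If $G_k$ is nonempty, let $t_1,t_2$ be the first and last times in $G$ at which $\|z\|\le\varrho$. If $t_2-t_1\le2h(\varrho)$, then $|G_k|\le2h(\varrho)$. Otherwise, (3.4) with $\lambda=h(\varrho)$ gives
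$$\varepsilon\Phi_r(\varrho/2)|G_k|\le Ch(\varrho)\phi(\varrho).$$
In both cases $|G_k|\le Ch(2^{-k}r)$. The sets $G_k$ cover $G$, so $|G|\le C\Lambda(r)$.

*Step 3.* Apart from at most two components, $\|z\|=r$ at both ends of $G$. For such $G$ we claim that
$$\min\{|G|,h\}\le C|G\cap E|.$$
This is clear if $G\subset E$. Otherwise, let $t_0$ be the time that elapses from the left end of $G$ until $\|z\|$ first equals $r/2$. Put $\lambda:=\min\{h,|G|/2\}$. By Hölder's inequality and (3.4),
$$(r/2)^pt_0^{1-p}\le\int_G\|\dot z\|^p\le Cr^p\lambda^{1-p}.$$
Thus $\lambda\le Ct_0\le C|G\cap E|$, which proves the claim.

By Step 2 and $h\le\Lambda(r)$, it follows that $|G|\le C(\Lambda(r)/h)|G\cap E|$. Every time that lies in no component belongs to $E$. Summing over the components and using Step 1, we obtain
$$\tau\le|E|+C\Lambda(r)+C\frac{\Lambda(r)}h|E|\le C\Lambda(r).\qquad\square$$

*Proof of Theorem 3.1* After relabelling coordinates, a point of $X$ is $x=(x^0,y^1,y^2,\dots)$, where $x^0\in Z$, $y^n\in\ell_p(Z)$ and $\|x\|^p=\|x^0\|^p+\sum_n\|y^n\|^p$. Choose $e^*\in Z^*$ with $\|e^*\|=\langle e^*,e\rangle=1$, and put $s=s(x):=\langle e^*,x^0\rangle$.

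Enumerate the open intervals with rational ends as $I_1,I_2,\dots$. In $I_n$, choose two disjoint compact intervals $K_n,K_n'$ of the same length $l_n>0$. Choose smooth functions $a_n,\tilde a_n\ge0$ with disjoint compact supports in $I_n$, such that $a_n=1$ on $K_n\cup K_n'$ and $\tilde a_n$ is positive somewhere between $K_n$ and $K_n'$. For small $\varepsilon>0$ define
$$V(x):=p-1+\varepsilon\arctan s+\sum_{n\ge1}\varepsilon_n\big[a_n(s)\Psi_{r_n}(y^n)-\tilde a_n(s)\Theta(y^n)\big].$$

By Lemma 3.1, we can first choose $\varepsilon_n>0$ so that, for every value of $r_n\le1$, the $n$th term has the following two properties:

- its $C^{m,\omega}$ norm is at most $2^{-n}\varepsilon$;
- its derivative in $s$ has absolute value at most $2^{-n-1}\varepsilon/(1+s^2)$.

We then choose $r_n$ by Lemma 3.3, applied to $\varepsilon_n$ and $\tau=l_n/2$. Thus
$$\partial_sV\ge\frac{\varepsilon}{2(1+s^2)}.\tag{3.5}$$
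Set $c:=\big(V/(p-1)\big)^{-(p-1)/p}$. Then $\|c-1\|_{m,\omega}\le C\varepsilon$.

(1) The number $T(x,z)$ is the infimum of the length $\int\|\dot\gamma\|/c(\gamma)\,dt$ over absolutely continuous curves from $x$ to $z$, and an optimal trajectory minimizes this length. Suppose that a minimizer $\gamma$ exists with $x\ne z$. By Young's inequality,
$$\|v\|^p+V\ge p\|v\|/c,$$
with equality when $\|v\|^p=V/(p-1)$. Parametrize $\gamma$ so that equality holds. Then $\|\dot\gamma\|\le2$, and $\gamma$ minimizes the action
$$\int\big(\|\dot\gamma\|^p+V(\gamma)\big)\,dt$$
with fixed end points on its parameter interval, and hence on every subinterval.

We first show that $s(t):=s(\gamma(t))$ is not constant. Suppose that it is. Replace $x^0(t)$ by the affine curve with the same end points. This leaves $V(\gamma)$ unchanged and, by Jensen's inequality, does not increase the action. Now subtract $\eta w(t)e$, where $w\ge0$ is Lipschitz, nonzero and vanishes at both ends. Since $\|\cdot\|^p$ is differentiable and $\int\dot w=0$, the first term of the action changes by $o(\eta)$. By (3.5), the second term decreases by at least a fixed positive multiple of $\eta$. For small $\eta>0$ this contradicts minimality.

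Hence $s(t)$ takes all values in some $I_n$. Keep every component of $\gamma$ fixed except $y:=y^n$. On every subinterval, $y$ minimizes
$$\int\Big(\|\dot y\|^p+\varepsilon_na_n(s(t))\Psi_{r_n}(y)-\varepsilon_n\tilde a_n(s(t))\Theta(y)\Big)dt.\tag{3.6}$$
As $|\dot s|\le2$, there are time intervals of length at least $l_n/2$ on which $s(t)\in K_n$ and $s(t)\in K_n'$, respectively. By Lemma 3.3, $y$ is finitely supported at some time in each of them. Call these times $t_1<t_2$, and choose $k\ge1$ with $Q_ky(t_1)=Q_ky(t_2)=0$. Between $t_1$ and $t_2$ there is a nondegenerate compact interval $I_0$ on which $\tilde a_n(s(t))>0$, and hence $a_n(s(t))=0$.

On $[t_1,t_2]$, the curve $R_ky$ has the same end points and the same speed as $y$. By Lemma 3.2, it gives a strictly smaller value to (3.6) unless $Q_ky=0$ on $I_0$. So $Q_ky=0$ on $I_0$.

Finally, let $w:I_0\to[0,1]$ be Lipschitz, vanish at both ends and equal $1$ on a subinterval. Replace $y$ on $I_0$ by $y+\eta we_{k+1}$. The first term of (3.6) increases by $\eta^p\int|\dot w|^p$, while $\Theta$ increases pointwise by at least $2^{-k}\Phi_1(\eta w)$. By (3.2), the total change is at most $C_1\eta^p-C_2\phi(\eta)$, with $C_2>0$. This is negative for small $\eta$, because $\eta^p/\phi(\eta)=h(\eta)^p\to0$. This contradiction proves (1).

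(2) If $T^f(x)<f(x)$, a solution must end at some $z\ne x$ and have duration $T(x,z)$. This is excluded by (1).

(3) Here $T$ is a metric equivalent to the norm. Put $D(x):=T(x,0)$. For rational $t>0$, for $\eta>0$ and for $x$ with $D(x)>t$, let
$$N(x,t,\eta):=\{z:D(z)<t,\ T(x,z)<D(x)-t+\eta\}.$$
For $k\in\mathbb N$, let $C_{t,k}$ be the set of $x$ with $D(x)>t$ and $\chi(N(x,t,\eta))\ge1/k$ for all $\eta>0$. It is closed in $\{D>t\}$, since $N(x',t,\eta)\subset N(x,t,\eta+2T(x,x'))$.

These sets cover $X\setminus\{0\}$. Indeed, take trajectories $\gamma_j$ from $0$ to $x\neq0$ whose durations tend to $D(x)$. For rational $t\in(0,D(x))$ and $\eta>0$, we have $\gamma_j(t-1/j)\in N(x,t,\eta)$ for all large $j$. If $x$ belonged to no $C_{t,k}$, each of the sets $\{\gamma_j(t):j\in\mathbb N\}$ would be relatively compact. The equi-Lipschitz curves $\gamma_j$ would then lie in one compact set, and Proposition 2.2 would contradict (1).

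By Baire's theorem, some $C_{t,k}$ contains a nonempty open set $O$. Let $(x_j)$ be dense in $O$. Choose inductively $z_j\in N(x_j,t,1/j)$ at mutual distances at least $1/(2k)$. The set $S:=\{z_j\}$ is closed. For $x\in O$ and every $j$,
$$D(x)-t<T(x,z_j)<T(x,x_j)+D(x_j)-t+1/j.$$
Along a subsequence with $x_j\to x$, the right side tends to the left side. So the infimum is $D(x)-t$, and it is not attained. □

Taking $p=2$ and $\omega(t)=t\log^3(1/t)$ near $0$, we obtain the following.

**Corollary 3.1** *Every infinite-dimensional Hilbert space carries a complete Riemannian metric $c^{-2}\langle\cdot,\cdot\rangle$, of class $C^{1,\alpha}$ for all $\alpha<1$, in which no two distinct points are joined by a shortest path.*

## 4 Existence of optimal trajectories

In this section $X$ and $Y$ are reflexive, and $U$ has nonempty interior in $Y$. We assume that $U$ is *uniformly convex*: for each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that $B((u+u')/2;\delta(\varepsilon))\subset U$ whenever $u,u'\in U$ and $\|u-u'\|\ge\varepsilon$. The origin need not belong to $U$.

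Each $q\in Y^*\setminus\{0\}$ then attains $\Im_U(q)$ at a unique point $v(q)\in U$, and
$$\langle q,v(q)-u\rangle\ge2\delta(\varepsilon)\|q\|\quad\text{if }u\in U,\ \|v(q)-u\|\ge\varepsilon.\tag{4.1}$$
In particular, $v$ is continuous on $Y^*\setminus\{0\}$. Let $v(0)$ be any point of $U$. We impose three hypotheses, in which $K$ is a constant.

**(H1)** $\chi(v(Q))\le K\chi(Q)^{1/(p-1)}$ for every bounded $Q\subset\{q:\|q\|\ge1\}$.

**(H2)** For $1\le j\le m-1$, every bounded $j$-linear map $(X\times Y)^j\to(X\times Y)^*$ is compact.

**(H3)** $b,A\in C^{m,\omega}$, and $|\langle\xi,b(x)\rangle|\le K\|A(x)^*\xi\|$ for all $x\in X$, $\xi\in X^*$.

Hypothesis (H2) is void for $p\le2$. The inequality in (H3) is automatic if $b=0$, or if the operators $A(x)$ have uniformly bounded inverses.

Without controllability, $T^f$ may be discontinuous or infinite, so we work with its lower semicontinuous envelope $W$. A sequence of trajectories is *minimizing at $x$* if $\gamma_n(0)\to x$ and $J(\gamma_n)\to W(x)<\infty$. Such a sequence exists whenever $W(x)<\infty$, and its durations are bounded because $f$ is bounded below.

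We say that the problem is *well posed at $x$* if $W(x)<\infty$ and every minimizing sequence at $x$ lies in a compact set. By Proposition 2.2, we then have $T^f(x)=W(x)$, and the problem has a solution at $x$.

**Theorem 4.1** *Under the assumptions above, including (H1)–(H3), suppose that (O) holds. Then:*

1. *The problem is well posed at every $x$ with $\partial^FW(x)\ne\emptyset$.*
2. *It is well posed at a dense set of points of $\operatorname{dom}T^f$.*
3. *If every $A(x)$ is invertible, it is well posed on a dense $G_\delta$ subset of the closure of $\operatorname{dom}T^f$.*

*Proof* (1) Let $\xi\in\partial^FW(x)$, and let $(\gamma_n)$ be minimizing at $x$, with controls $u_n$ and durations $\tau_n$. It suffices to show that every subsequence has a further subsequence lying in a compact set. So we may assume $\tau_n\to\tau$. The case $\tau=0$ is immediate, so let $\tau>0$. Constants below do not depend on $n$.

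*Step 1. An approximate maximum principle.* On $[0,\tau_n]$, let $\zeta_n$ solve
$$\dot\zeta_n=-D_xg(\gamma_n,u_n)^*\zeta_n,\qquad\zeta_n(0)=-\xi.$$
The curves $\zeta_n$ are uniformly bounded and equi-Lipschitz. Put
$$q_n:=A(\gamma_n)^*\zeta_n,\qquad v_n:=v(q_n),\qquad H_n:=\langle\zeta_n,b(\gamma_n)\rangle+\Im_U(q_n).$$
We claim that
$$\Delta_n:=\int_0^{\tau_n}\big(|H_n-1|+\langle q_n,v_n-u_n\rangle\big)\,dt\to0.\tag{4.2}$$

Let $\rho_n:=2$ where $H_n\ge1$, and $\rho_n:=0$ elsewhere. For $0<\lambda<1/2$, solve backwards in time
$$\dot y=(1-\lambda)g(y,u_n)+\lambda\rho_ng(y,v_n),\qquad y(\tau_n)=\gamma_n(\tau_n).$$
Since $U$ is convex, the right side equals $(1-\lambda+\lambda\rho_n)g(y,u)$ for a measurable $u$ with values in $U$. After a change of time, $y$ is therefore a trajectory of duration $\tau_n+\lambda\int(\rho_n-1)$. Hence
$$W(y(0))\le J(\gamma_n)+\lambda\int_0^{\tau_n}(\rho_n-1)\,dt.\tag{4.3}$$

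By Gronwall's inequality, $w:=y-\gamma_n$ satisfies $\|w\|\le C\lambda$. As $Db$ and $DA$ are uniformly continuous,
$$\dot w=D_xg(\gamma_n,u_n)w+\lambda\big(\rho_ng(\gamma_n,v_n)-\dot\gamma_n\big)+o(\lambda),$$
uniformly in $n$ and $t$. Integrating the derivative of $\langle\zeta_n,w\rangle$ gives
$$\langle\xi,w(0)\rangle=\lambda\int_0^{\tau_n}\big(\rho_nH_n-\langle\zeta_n,\dot\gamma_n\rangle\big)\,dt+o(\lambda).\tag{4.4}$$
Observe that $\rho_n(H_n-1)=H_n-1+|H_n-1|$ and $H_n-\langle\zeta_n,\dot\gamma_n\rangle=\langle q_n,v_n-u_n\rangle$.

Given $\sigma>0$, the subgradient inequality applies at $y(0)$ for small $\lambda$ and large $n$. Together with (4.3) and (4.4), it yields
$$\lambda\Delta_n\le J(\gamma_n)-W(x)+(\|\xi\|+\sigma)\|\gamma_n(0)-x\|+C\sigma\lambda+o(\lambda).$$
Letting $n\to\infty$, then $\lambda\to0$, and then $\sigma\to0$, we obtain (4.2).

The functions $H_n$ are equi-Lipschitz and $\tau>0$, so (4.2) gives $\sup|H_n-1|\to0$. By (H3), $H_n\le C\|q_n\|$. After discarding finitely many $n$, the norms $\|q_n(t)\|$ are thus bounded below by a positive constant. Now (4.1) and (4.2) imply
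$$\int_0^{\tau_n}\|u_n-v_n\|\,dt\to0.\tag{4.5}$$

*Step 2. Estimates of noncompactness.* For functions $F_n$ on $[0,\tau_n]$, write
$$\chi_t(F_n):=\chi\big(\{F_n(s):n\in\mathbb N,\ 0\le s\le\min\{t,\tau_n\}\}\big).$$
Put $\alpha(t):=\chi_t(\gamma_n)$, $\beta(t):=\chi_t(\zeta_n)$ and $\nu(t):=\chi_t(v_n)$. The functions $\alpha,\beta$ are bounded, nondecreasing and Lipschitz, and they vanish at $0$. Let $\psi(r):=r^{m-1}\omega(r)$. We claim that
$$\chi_t(q_n)\le C(\beta+\alpha^m),\qquad \chi_t\big(D_xg(\gamma_n,v_n)^*\zeta_n\big)\le C\big(\beta+\psi(\alpha)+\alpha^{m-1}\nu\big).\tag{4.6}$$

Cover the three sets that define $\alpha,\beta,\nu$ by finitely many balls of slightly larger radii $\alpha_1,\beta_1,\nu_1$. Consider $(y,\zeta,u)$ in a product of three such balls, with centers $(\bar y,\bar\zeta,\bar u)$. Replacing $\zeta$ by $\bar\zeta$ causes an error of at most $C\beta_1$ in both expressions.

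Up to an error $C\alpha_1^m$, the map $y\mapsto A(y)^*\bar\zeta$ equals its Taylor polynomial of degree $m-1$ at $\bar y$. This polynomial is compact by (H2), which gives the first estimate.

Similarly, up to an error $C\psi(\alpha_1)$,
$$D_xg(y,u)^*\bar\zeta=\sum_{j=0}^{m-1}P_j(y-\bar y,u),$$
where $P_j$ is a $j$-homogeneous polynomial in its first argument and is affine in its second. In the last term, replace $u$ by $\bar u$, with an error $C\alpha_1^{m-1}\nu_1$. What remains is a polynomial of degree at most $m-1$ in $(y,u)$, which is compact by (H2). Letting the radii decrease to $\alpha,\beta,\nu$ proves (4.6).

By (H1), the homogeneity of $v$ and the lower bound for $\|q_n\|$, we have $\nu^{p-1}\le C(\beta+\alpha^m)$. Since $m\ge p-1$ and all these quantities are bounded,
$$\nu\le C(\beta^{1/(p-1)}+\alpha),\qquad \alpha^{m-1}\nu\le\alpha^m+\nu^m\le C(\beta+\psi(\alpha)).$$
As $g$ is Lipschitz on $X\times U$, we conclude that
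$$\chi_t(g(\gamma_n,v_n))\le C(\alpha+\beta^{1/(p-1)}),\qquad\chi_t\big(D_xg(\gamma_n,v_n)^*\zeta_n\big)\le C(\beta+\psi(\alpha)).\tag{4.7}$$

*Step 3. Compactness.* Let $t\le s\le\min\{t+\eta,\tau_n\}$. By (4.5), the increment $\gamma_n(s)-\gamma_n(t)$ differs from $\int_t^sg(\gamma_n,v_n)$ by a vector that tends to $0$ uniformly as $n\to\infty$. This integral is $s-t$ times a point of the closed convex hull of the values of the integrand. Finitely many curves do not affect $\alpha$. Hence
$$\alpha(t+\eta)\le\alpha(t)+\eta\,\chi_{t+\eta}(g(\gamma_n,v_n)).$$
The same reasoning applies to $\zeta_n$. By (4.7), almost everywhere,
$$\alpha'\le C(\alpha+\beta^{1/(p-1)}),\qquad\beta'\le C(\beta+\psi(\alpha)).$$

Work on $[0,\sup_n\tau_n]$ and set $a(t):=\int_0^t\beta^{1/(p-1)}$. Gronwall's inequality gives $\alpha\le Ca$, so $\psi(\alpha)\le C\psi(a)$. Therefore
$$\big(\beta^{p/(p-1)}\big)'\le C\beta^{p/(p-1)}+C\psi(a)a'.$$
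A second application of Gronwall's inequality yields
$$(a')^p=\beta^{p/(p-1)}\le C\int_0^{a}\psi\le C\phi(a).$$
If $a(t)>0$ for some $t$, then $\int_0^{a(t)}\phi^{-1/p}\le Ct$, contrary to (O). So $a=0$ and $\alpha=0$, which proves (1).

(2) Since $\operatorname{dom}T^f\subset\operatorname{dom}W$, this follows from (1) and Proposition 2.1(1).

(3) For $x\in\operatorname{dom}W$, let $M(x,\eta)$ be the union of the ranges of all trajectories with $\|\gamma(0)-x\|<\eta$ and $J(\gamma)<W(x)+\eta$. Put $\kappa(x):=\lim_{\eta\downarrow0}\chi(M(x,\eta))$. If $\kappa(x)=0$, the problem is well posed at $x$. If $\kappa(x)>0$, we can choose uniformly separated points $z_n\in M(x,1/n)$, and the corresponding trajectories show that it is not well posed.

Let $G_k$ be the interior in $X$ of $\{x\in\operatorname{dom}W:\kappa(x)<1/k\}$. By Baire's theorem and (2), it suffices to show that every point $x$ of well-posedness lies in the closure of $G_k$.

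Choose an arbitrarily small $\eta>0$ with $\chi(M(x,2\eta))<1/k$, and fix $u_0\in\operatorname{int}U$. By continuity, $A(y)^{-1}(w-b(y))\in U$ for all $y$ near $x$ and all $w$ in a small open ball $O$ about $g(x,u_0)$. For small $t>0$, each point of the open set $x-tO$ is therefore steered to $x$ in time $t$ along a segment.

If $t$ is small enough, this open set lies in $B(x;\eta)$. On it we have $W\le T^f\le t+T^f(x)<W(x)+\eta$. Each of its points $y$ thus satisfies $M(y,\eta)\subset M(x,2\eta)$, and so $x-tO\subset G_k$. □

We record two cases in which the hypotheses are easy to check.

**Corollary 4.1** *Let $p=2$. Suppose that $X,Y$ are reflexive, that $U$ has nonempty interior and is uniformly convex with $\delta(\varepsilon)\ge\delta_0\varepsilon^2$ for some $\delta_0>0$, and that (H3) holds. If $\int_0^1(t\omega(t))^{-1/2}dt=\infty$, the conclusions of Theorem 4.1 hold.*

*Proof* Adding (4.1) for $q$ and $q'$ shows that $v$ is Lipschitz on $\{\|q\|\ge1\}$. This gives (H1), and (H2) is void. □

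This covers uniformly positive definite Riemannian metrics of class $C^{1,\omega}$ on a Hilbert space, with any drift of the same class. It also gives dense solvability for driftless systems in which $A(x)$ is not onto.

**Corollary 4.2** *Let $X=Y=\ell_p$ and $U=B$. If (H3) and (O) hold, the conclusions of Theorem 4.1 hold.*

*Proof* The ball of $\ell_p$ is uniformly convex. The explicit formula for the duality map gives
$$\|Q_kv(q)\|=\big(\|Q_kq\|/\|q\|\big)^{1/(p-1)},$$
which implies (H1). Since $m-1<p-1$, Proposition 2.1(2) gives (H2). □

## 5 The critical smoothness in $\ell_p$

Call $c$ an *admissible speed* if $c\in C^{m,\omega}$ and $\inf c>0$.

**Theorem 5.1** *Let $X=\ell_p$, $1<p<\infty$, and let $\omega$ be a modulus. For the dynamics (1.3), the following assertions are equivalent.*

1. *Condition (O) holds.*
2. *For every admissible speed and every proper lower semicontinuous $f$ that is bounded below, the perturbed minimal time problem has a solution at each point of a dense $G_\delta$ subset of $X$.*
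3. *For every admissible speed and every nonempty closed set $S$, the infimum $\inf_{z\in S}T(x,z)$ is attained for a dense set of $x$.*
4. *For every admissible speed, at least one pair of distinct points is joined by a time-optimal trajectory.*

*Proof* Corollary 4.2, with $b=0$ and $A(x)u=c(x)u$, shows that (1) implies (2), because $T^f$ is finite everywhere. Taking for $f$ the indicator function of $S$, or of $\{0\}$, we see that (2) implies (3) and (4). If (1) fails, then (3) and (4) both fail by Theorem 3.1. □

By Remark 2.1, this specializes to Hölder classes as follows.

**Corollary 5.1** *In $\ell_p$, $1<p<\infty$, Baranger's theorem extends to every speed of class $C^{m,p-m}$ that is bounded away from zero. For each $s<p$, there is a speed of Hölder order $s$, bounded away from zero, for which no two distinct points are joined by a time-optimal trajectory.*

*Remark 5.1* Theorem 4.1 concerns systems on a Banach space with global bounds on the coefficients, and it does not assert uniqueness. For $L_p[0,1]$ with $p\ne2$, Theorem 3.1 gives a lower bound for the smoothness needed, but we have not determined the critical order.

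## References

1. Alencar, R., Floret, K.: Weak-strong continuity of multilinear mappings and the Pełczyński–Pitt theorem. J. Math. Anal. Appl. **206**, 532–546 (1997)
2. Atkin, C.J.: The Hopf–Rinow theorem is false in infinite dimensions. Bull. London Math. Soc. **7**, 261–266 (1975)
3. Azagra, D., Ferrera, J.: Proximal calculus on Riemannian manifolds, with applications to fixed point theory. arXiv:math/0403465 (2004)
4. Baranger, J.: Existence de solution pour des problèmes d'optimisation non convexe. C. R. Acad. Sci. Paris **274**, 307–309 (1972)
5. Baranger, J., Temam, R.: Nonconvex optimization problems depending on a parameter. SIAM J. Control **13**, 146–152 (1975)
6. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. **303**, 517–527 (1987)
7. Cobzaş, S.: Generic existence of solutions for some perturbed optimization problems. J. Math. Anal. Appl. **243**, 344–356 (2000)
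8. Deimling, K.: Ordinary Differential Equations in Banach Spaces. Lecture Notes in Mathematics, vol. 596. Springer, Berlin (1977)
9. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
10. Ekeland, I.: The Hopf–Rinow theorem in infinite dimension. J. Differential Geom. **13**, 287–301 (1978)
11. Grossman, N.: Hilbert manifolds without epiconjugate points. Proc. Amer. Math. Soc. **16**, 1365–1371 (1965)
12. Hartman, P., Wintner, A.: On the problems of geodesics in the small. Amer. J. Math. **73**, 132–148 (1951)
13. Ivanov, G.E., Thibault, L.: Infimal convolution and optimal time control problem III: minimal time projection set. SIAM J. Optim. **28**, 30–44 (2018)
14. Jiang, Y., He, Y.: Subdifferentials of a minimum time function in normed spaces. J. Math. Anal. Appl. **358**, 410–418 (2009)
15. Konjagin, S.V.: On approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces. Soviet Math. Dokl. **21**, 418–422 (1980)
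16. Lau, K.S.: Almost Chebyshev subsets in reflexive Banach spaces. Indiana Univ. Math. J. **27**, 791–795 (1978)
17. Maier, L.: On conformal flexibility of completeness and minimizing geodesics on Hilbert manifolds. arXiv:2607.24508 (2026)
18. Pełczyński, A.: A property of multilinear operations. Studia Math. **16**, 173–182 (1957)
19. Petrunin, A.: Pure Metric Geometry. SpringerBriefs in Mathematics. Springer, Cham (2023)
20. Shkarin, S.A.: On Osgood theorem in Banach spaces. Math. Nachr. **257**, 87–98 (2003)
21. Stechkin, S.B.: Approximative properties of sets in linear normed spaces. Rev. Math. Pures Appl. **8**, 5–18 (1963)
22. Vázquez, J.L.: A strong maximum principle for some quasilinear elliptic equations. Appl. Math. Optim. **12**, 191–202 (1984)
23. Zhang, Y., He, Y., Jiang, Y.: Subdifferentials of a perturbed minimal time function in normed spaces. Optim. Lett. **8**, 1921–1930 (2014)
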